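# A Short Proof of the Upper Bounds for Unlearning Offline Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye et al. (2026) remove samples from an offline multi-armed bandit learner by switching between Gaussian noise and rollback. Their main theorem bounds the sub-optimality of the resulting arm under a fixed-sample model and a distribution model. We derive both bounds, for the same algorithm and under weaker hypotheses, from a single inequality. Its proof tracks only the expectation of the largest score. The theorem also bounds the minimax value over all $(\varepsilon,\delta)$-unlearning algorithms. That part rests on a Gaussian calibration which, as we show, fails for large $\varepsilon$. We prove it for every $\varepsilon>0$ by flipping one biased coin, with no sensitivity analysis.

## 1 Introduction

A system trained on user records may later be asked to forget some of them. Machine unlearning requires its updated output to look as though those records had never been collected (Cao & Yang, 2015; Ginart et al., 2019). Ye et al. (2026) brought this requirement to offline stochastic multi-armed bandits (MAB). Their learner selects the arm with the largest lower confidence bound (LCB). On a deletion request, their algorithm either perturbs the affected LCB or recomputes it.

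Their analysis branches on the privacy level, on whether the affected arm is optimal, on whether it was selected, and on the sign of the noise. It conditions on two-sided confidence events and a Gaussian tail event, evaluates a truncated integral, and invokes the LCB theorem of Rashidinejad et al. (2021). The argument is then repeated for random sample counts and for requests involving several arms. We ask two questions: (1) Is there one inequality behind these bounds? (2) How much machinery does the unlearning constraint need?

**Our contributions.**

*One inequality for both models.* Once the positive part of the noise is discarded, every final score is still an LCB. The expected reward of the output is then at least the expected top score, up to $2/N$. We bound the top score below by a variable whose mean is known exactly. This removes the two-sided events, the tail event, the truncated integral and the appeal to the LCB theorem. The distribution model follows by Chebyshev's inequality.

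*The minimax bound from a coin flip.* A single-source request can move the decision only between two arms. Randomizing between them satisfies the constraint with $\delta=0$. Together with rollback, this attains the claimed rates for all $\varepsilon$.

Table 1 summarizes the arguments. We do not revisit the lower bounds or the mixing and imitation-learning extensions of Ye et al.

**Table 1.** Statements of Ye et al. (2026) and how we obtain them.

| Their statement | Here | Argument |
|---|---|---|
| Fixed-sample bound (Thm. 3.3) | Theorem 3.3 | read off from (2) |
| Distribution-model bound (Thm. 3.5) | Theorem 3.5 | (2) and Chebyshev |
| Both, as minimax bounds | Theorem 3.8 | coin flip or rollback |
| Bound for the multi-source algorithm (Thm. 3.13) | Theorem 3.10 | the lemma behind (2) |

### 1.1 Related Work

**Machine unlearning.** The definition used here descends from Sekhari et al. (2021). The model, Algorithm 2 and the rates are due to Ye et al. (2026), whose proof is the only earlier one we know. Their case analysis already observes that positive noise cannot dislodge the leading arm, and that rolling back another arm leaves the leader's score intact. We use both observations. For strongly convex losses, Regehr et al. (2026) obtain pure unlearning by staying near the full-data solution except with small probability. Our coin flip is a two-point analogue of their core-swap algorithm. Nguyen-Tang & Arora (2026) study exact unlearning in online reinforcement learning.

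**Learning for offline stochastic multi-armed bandits.** It is standard that a pessimistic learner pays only for its uncertainty about the optimal action (Jin et al., 2021; Rashidinejad et al., 2021). Lemma 3.1 is that argument taken in expectation.

**Differential privacy.** Randomized response is due to Warner (1965). The classical Gaussian calibration is proved for $\varepsilon<1$ (Dwork & Roth, 2014), and it is known to fail for large $\varepsilon$ (Balle & Wang, 2018; Zhao et al., 2019). We check that the failure persists when only the selected arm is released.

## 2 Preliminaries

We recall the setting of Ye et al. (2026).

### 2.1 Learning for Offline Stochastic MAB

**Offline dataset.** There are $m\ge2$ arms. Arm $a$ has a reward law $R(a)$ on $[0,1]$ with mean $\mu(a)$, and $a^*$ is a best arm. The dataset $D=\{(a_i,r_i)\}_{i=1}^N$ contains $N(a)$ samples of arm $a$. Given the labels $a_i$, the rewards $r_i\sim R(a_i)$ are independent.

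**Data coverage condition.** In the fixed-sample model $\mathcal M_f$, the counts are fixed and $N(a^*)\ge N_*\ge1$. In the distribution model $\mathcal M_d$, the labels are i.i.d. from a policy $d$ with $d(a^*)\ge1/C^*$, where $C^*>1$.

**Performance metric.** The loss of arm $a$ is $\ell(a)=\mu(a^*)-\mu(a)\in[0,1]$. The sub-optimality of an algorithm is the expected loss of its output.

### 2.2 Unlearning for Offline Stochastic MAB

A single-source request $U\subseteq D$ consists of $k$ samples of one arm $a_0$, where $1\le k<n:=N(a_0)$. Let $D'=D\setminus U$, with counts $N'(a)$. Under $\mathcal M_d$ the drawn labels may admit no such request, and no loss is charged on those draws.

As in Ye et al., requests do not depend on rewards. Precisely, call the labels together with the deleted positions the *design*. Given the design, the rewards remain independent with laws $R(a_i)$. We write $\mathbb E_0$ for expectation given the design.

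**Definition 2.1** ($(\varepsilon,\delta)$-UL). Let $\pi$ be a learner and $T$ a stored statistic. An algorithm $\pi'$ is $(\varepsilon,\delta)$-UL for $\pi$ if the following holds for all $D$ and $U$. The real output $X=\pi'(U,\pi(D),T(D))$ and the reference output $Y=\pi'(\emptyset,\pi(D'),T(D'))$ satisfy, for every set $A$ of arms,
$$\Pr[X\in A]\le e^\varepsilon\Pr[Y\in A]+\delta,\qquad \Pr[Y\in A]\le e^\varepsilon\Pr[X\in A]+\delta.$$

Following Ye et al., the reference run may be given information about the request, such as $a_0$ and $k$. The minimax value $\mathrm{SubOpt}(\varepsilon,\delta)$ is the infimum of the worst-case sub-optimality over all $(\varepsilon,\delta)$-UL pairs, with the model parameters and $k$ held fixed.

## 3 Our Results

We begin with the learner and our only lemma. Section 3.1 analyzes the algorithm of Ye et al., Section 3.2 treats the unlearning constraint, and Section 3.3 covers multi-source requests. All proofs are in Appendix A.

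**Notation.** The confidence level is $\tau=1/N$, as in the original theorems. For $\varepsilon>0$ and $\delta\in(0,1)$, put
$$L=\ln(Nm),\qquad b(x)=\sqrt{\frac{L}{2x}},\qquad \gamma=\frac{\sqrt{2\ln(1.25/\delta)}}{\varepsilon},\qquad \gamma_0=\frac43\sqrt{\frac{\pi L}{n-k}},$$
with $b(x)=\infty$ for $x\le0$. Note that $b(n-k)\le\gamma_0\le4b(n-k)$. Ties go to the smallest index, and $O(\cdot)$ hides only absolute constants.

> **Algorithm 1** (LCB; Rashidinejad et al., 2021).
> Let $f_a=\hat\mu(a)-b(N(a))$, where $\hat\mu(a)$ is the empirical mean of arm $a$. If $N(a)=0$, let $f_a=-1$. Output $\hat a=\arg\max_a f_a$.

Let $f'$ be the same scores computed on $D'$. *Rollback* replaces $f$ by $f'$, which needs only $U$ and the stored means and counts. Empirical means are unbiased, so for positive counts
$$\mathbb E_0f_a=\mu(a)-b(N(a)),\qquad \mathbb E_0f'_a=\mu(a)-b(N'(a)).\tag{1}$$

**Lemma 3.1.** *Let $g$ be an integrable random vector with $g_a\le\max\{f_a,f'_a\}$ for all $a$, and let $\tilde a$ maximize $g$. Then*
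$$\mathbb E_0\,\ell(\tilde a)\le\mu(a^*)-\mathbb E_0\max_a g_a+\frac2N.$$

### 3.1 The Unlearning Algorithm and Its Upper Bounds

> **Algorithm 2** (single-source unlearning; Ye et al., 2026).
> 1. If $\hat a=a_0$ and $\gamma<\gamma_0$, add independent noise $\nu\sim\mathcal N(0,\sigma^2)$ to $f_{a_0}$, where $\sigma=\frac{3k\gamma}{2n}$.
> 2. Otherwise, replace $f_{a_0}$ by $f'_{a_0}$.
> 3. Output the arm $\hat a'$ with the largest resulting score.

**Theorem 3.2.** *In either model, for every design with $N(a^*)\ge1$, Algorithm 2 satisfies*
$$\mathbb E_0\,\ell(\hat a')\le b(N(a^*))+\mathbf 1\{a_0=a^*\}\,\frac kn\min\{\gamma,\gamma_0\}+\frac2N.\tag{2}$$

The first term is the cost of learning and the second is the cost of unlearning. Both upper bounds of Ye et al. follow.

**Theorem 3.3** ($\mathcal M_f$). *The sub-optimality of Algorithm 2 is*
$$\begin{cases}O\Big(\max\Big\{\sqrt{\tfrac Ln}+\tfrac{k\gamma}{n},\ \sqrt{\tfrac L{N_*}}\Big\}\Big),&\gamma<\gamma_0,\\[6pt] O\Big(\max\Big\{\sqrt{\tfrac L{n-k}},\ \sqrt{\tfrac L{N_*}}\Big\}\Big),&\gamma\ge\gamma_0.\end{cases}\tag{3}$$

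*Remark 3.4.* The original statement assumes $k\le n-\sqrt{nL/2}$. Here any $k<n$ is allowed.

**Theorem 3.5** ($\mathcal M_d$). *The sub-optimality of Algorithm 2 is*
$$O\left(\min\left\{\sqrt{\frac{C^*L}{\max\{1,N-2kC^*\}}},\ \sqrt{\frac{C^*L}{N}}+\frac{k\gamma C^*}{N}\right\}\right).\tag{4}$$

*Remark 3.6.* The original statement assumes the same condition on $k$, and also $N>8C^*\ln N$. We use neither.

### 3.2 Unlearning Guarantees and Minimax Upper Bounds

Ye et al. also state (3) and (4) as bounds on $\mathrm{SubOpt}(\varepsilon,\delta)$. For this they use their Theorem 3.2, which asserts that Algorithm 2 is $(\varepsilon,\delta)$-UL. Their reference run starts from $f'$ and adds $\mathcal N(0,\sigma^2)$ noise to coordinate $a_0$ exactly when the real run adds noise. The assertion needs a restriction on $\varepsilon$.

**Proposition 3.7.** *Consider requests with $k\le n-\sqrt{nL/2}$, and this reference run. Algorithm 2 is $(\varepsilon,\delta)$-UL when $\varepsilon<1$. It can fail to be so when $(\varepsilon,\delta)=(100,0.1)$.*

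Larger $\varepsilon$ cannot be ignored. If $\varepsilon<1$ then $\gamma>2/3$, so the Gaussian step runs only when $n-k<4\pi L$. We therefore prove the minimax bounds directly, without Proposition 3.7.

Let $c=\arg\max_{a\ne a_0}f_a$. This arm is the same for $D$ and $D'$, and on either dataset the learner outputs $a_0$ or $c$.

> **Algorithm 3** (coin flip; used for both the real and the reference run).
> Let $p=1/(1+e^\varepsilon)$. With probability $1-p$, output the learner's arm. Otherwise output the other member of $\{a_0,c\}$.

**Theorem 3.8.** *For all $\varepsilon>0$ and $\delta\in(0,1)$, the value $\mathrm{SubOpt}(\varepsilon,0)$, and hence $\mathrm{SubOpt}(\varepsilon,\delta)$, obeys (3) under $\mathcal M_f$ and (4) under $\mathcal M_d$.*

*Remark 3.9.* The proof shows that unlearning adds at most $e^{-\varepsilon}$ to the learning bound. The reference run of Algorithm 3 needs to know only $a_0$ about the request. That of Algorithm 2 is also told $\hat a$, which depends on the deleted rewards.

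### 3.3 Extension to Multi-Source Unlearning

Suppose that $U$ affects several arms. Each has at least $N_{\min}$ samples and loses at most $k_{\max}<N_{\min}$ of them. Put $\gamma_0'=\frac43\sqrt{\pi L/(N_{\min}-k_{\max})}$. The algorithm analyzed by Ye et al. applies steps 1–2 of Algorithm 2 to each affected arm, with that arm's own $n$ and $k$ and with threshold $\gamma_0'$.

**Theorem 3.10** ($\mathcal M_f$). *The sub-optimality of this algorithm is at most $b(N_*)+k_{\max}\gamma/N_{\min}+2/N$ if $\gamma<\gamma_0'$. Otherwise it is at most $\max\{b(N_*),\,b(N_{\min}-k_{\max})\}+2/N$.*

## 4 Conclusion and Future Work

The guarantees for the Gaussian-or-rollback algorithm reduce to a lower bound on its expected top score. The single-source minimax rates need only rollback and a coin. Both of our reference runs are told which arm was affected, as the model permits. It would be interesting to determine the optimal rate when they are told nothing about the request.

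## Impact Statement

This work is theoretical. Its practical message is that the noise level in Algorithm 2 should not be relied on as an unlearning certificate when $\varepsilon$ is large.

## A Proofs for Section 3

### A.1 Upper Bounds for Single-Source Unlearning

We use Hoeffding's (1963) inequality: the average of $j$ independent $[0,1]$-valued variables exceeds its mean by $t>0$ or more with probability at most $e^{-2jt^2}$.

**Proof of Lemma 3.1.** Fix the design. By Hoeffding's inequality, each of the $2m$ events $\{f_a>\mu(a)\}$ and $\{f'_a>\mu(a)\}$ has probability at most $e^{-L}=1/(Nm)$. (For an arm without samples the event is empty.) The difference $\max_ag_a-\mu(\tilde a)=g_{\tilde a}-\mu(\tilde a)$ is at most $1$, and it is positive only if one of these events occurs. Its expectation is therefore at most $2/N$. ∎

**Proof of Theorem 3.2.** Fix the design, and draw $\nu$ whether or not it is used. Noise is only ever added to the leader $\hat a$, so replacing $\nu$ by $\min\{\nu,0\}$ does not change the output. Let $g$ be the final score vector after this replacement. Lemma 3.1 applies to $g$, and it remains to bound $\mathbb E_0\max_ag_a$ from below using (1).

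- If $a_0\ne a^*$, then $g_{a^*}=f_{a^*}$, which has mean $\mu(a^*)-b(N(a^*))$.

- If $a_0=a^*$ and $\gamma<\gamma_0$, the leader is never rolled back. Hence $g_{\hat a}\ge f_{\hat a}+\min\{\nu,0\}\ge f_{a^*}+\min\{\nu,0\}$. The right side has mean
$$\mu(a^*)-b(n)-\frac{\sigma}{\sqrt{2\pi}}\ \ge\ \mu(a^*)-b(n)-\frac kn\gamma.$$

- If $a_0=a^*$ and $\gamma\ge\gamma_0$, then $g_{a^*}=f'_{a^*}$, which has mean $\mu(a^*)-b(n-k)$. Moreover,
$$b(n-k)-b(n)=\Big(1-\sqrt{1-k/n}\Big)\,b(n-k)\le\frac kn\,b(n-k)\le\frac kn\gamma_0.$$

In each case Lemma 3.1 gives (2). ∎

**Proof of Theorem 3.3.** The first and last terms of (2) are $O(\sqrt{L/N_*})$, because $N_*\le N(a^*)\le N$. The middle term is at most $k\gamma/n$, and also at most $\gamma_0=O(\sqrt{L/(n-k)})$. ∎

**Proof of Theorem 3.5.** Put $h=N/(2C^*)$. The count $N(a^*)$ is binomial, with mean $\lambda\ge2h$ and variance at most $\lambda$. Chebyshev's inequality gives
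$$\Pr[N(a^*)<h]\le\min\{1,4/\lambda\}\le2\sqrt{C^*/N}=O(b(h)).\tag{5}$$
On this event the loss is at most $1$. Off it we apply (2), whose middle term vanishes unless $n=N(a^*)\ge h$. Thus
$$\mathbb E\,\ell(\hat a')=O\big(b(h)+\min\{k\gamma/h,\ b(h-k)\}\big).\tag{6}$$
Since $b(h)=\sqrt{C^*L/N}$, this gives the second entry of the minimum in (4). If $N-2kC^*\ge1$, the first entry equals $b(h-k)\ge b(h)$, so (6) gives it too. Otherwise the first entry is at least $\sqrt{\ln2}$, and $\ell\le1$ suffices. ∎

### A.2 Minimax Upper Bounds

**Proof of Theorem 3.8.** Rollback returns $\pi(D')$, so it is $(0,0)$-UL. In Algorithm 3, both runs give each of $a_0$ and $c$ probability $p$ or $1-p$. Since $(1-p)/p=e^\varepsilon$, it is $(\varepsilon,0)$-UL.

Apply Lemma 3.1 and (1) with $g=f$ and with $g=f'$. A flip costs at most $1$, so the expected loss given the design is at most
$$b(N(a^*))+p+\tfrac2N\quad\text{for Algorithm 3},\qquad b(N'(a^*))+\tfrac2N\quad\text{for rollback}.$$
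Here $N'(a^*)$ is $N(a^*)-k=n-k$ if $a_0=a^*$, and $N(a^*)$ otherwise. The minimax value is at most the smaller of the two worst-case guarantees. Using (5) for $\mathcal M_d$, we obtain
$$\mathrm{SubOpt}(\varepsilon,0)\le\begin{cases}O(b(N_*))+\min\{p,\,b(n-k)\}&\text{under }\mathcal M_f,\\ O(b(h))+\min\{p,\,b(h-k)\}&\text{under }\mathcal M_d.\end{cases}$$
These bounds yield (3) and the right side of (6), and hence (4), once we check that for all $x>0$,
$$\min\{p,\,b(x-k)\}\le\sqrt2\,b(x)+k\gamma/x.$$
If $k\le x/2$, then $b(x-k)\le\sqrt2\,b(x)$. If $k>x/2$, then $p\le1/(3\varepsilon)\le\gamma/2\le k\gamma/x$. The last chain uses $1+e^\varepsilon\ge2+\varepsilon+\varepsilon^2/2\ge3\varepsilon$ and $\gamma\varepsilon\ge\sqrt{2\ln1.25}>2/3$. ∎

### A.3 The Range of the Gaussian Calibration

No other proof depends on this subsection. We use the classical Gaussian mechanism (Dwork & Roth, 2014, Theorem A.1, as stated in Balle & Wang, 2018, Theorem 1): if $\varepsilon,\delta\in(0,1)$ and $|u-v|\le\Delta$, then $\mathcal N(u,\gamma^2\Delta^2)$ and $\mathcal N(v,\gamma^2\Delta^2)$ satisfy both inequalities of Definition 2.1 on all Borel sets.

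**Proof of Proposition 3.7.** Let $\varepsilon<1$. In the rollback branch the two runs agree, so consider the Gaussian branch. The full empirical mean of $a_0$ averages the retained and deleted means with weights $1-k/n$ and $k/n$. Deletion therefore moves it by at most $k/n$. The hypothesis on $k$ reads $n\,b(n)\le n-k$, so $\sqrt{1+t}\le1+t/2$ gives
$$0\le b(n-k)-b(n)\le\frac{k\,b(n)}{2(n-k)}\le\frac k{2n}.$$
Thus $|f_{a_0}-f'_{a_0}|\le3k/(2n)$, and the Gaussian mechanism applies. Both outputs are the same function of the noisy score, so they inherit its guarantee.

For the failure, take $(\varepsilon,\delta)=(100,0.1)$ and two arms with $100$ samples each. Arm $1$ has fifty rewards equal to $1$, which form $U$, and fifty equal to $0$. All rewards of arm $2$ equal $1/4$. The hypothesis on $k$ holds, $\hat a=1$, and $\gamma<0.03<\gamma_0$, so noise with $\sigma=3\gamma/4$ is added.

The real run outputs arm $1$ with probability at least $1/2$. The reference run does so only if $\nu\ge1/4$, which has probability at most
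$$e^{-1/(32\sigma^2)}=e^{-10^4/(36\ln12.5)}<e^{-109}.$$
Since $e^{100}e^{-109}+0.1<1/2$, Definition 2.1 is violated. ∎

### A.4 Multi-Source Unlearning

**Proof of Theorem 3.10.** Neither (1) nor Lemma 3.1 requires the request to be single-source. If $\gamma\ge\gamma_0'$, the final scores are $f'$. Apply the lemma with $g=f'$, and use $N'(a^*)\ge\min\{N_*,N_{\min}-k_{\max}\}$.

If $\gamma<\gamma_0'$, only the leader can receive noise, and it is never rolled back. Write its noise as $sZ$, where $Z$ is an independent standard normal variable and $0\le s\le\bar\sigma:=3k_{\max}\gamma/(2N_{\min})$. Replacing $Z$ by $\min\{Z,0\}$ preserves the output and gives scores $g$ to which the lemma applies. Finally, $g_{\hat a}\ge f_{a^*}+\bar\sigma\min\{Z,0\}$, and the right side has mean at least $\mu(a^*)-b(N_*)-k_{\max}\gamma/N_{\min}$. ∎
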